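# A Folk Theorem for Sink Equilibria in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best response training of policies ends in a sink equilibrium, and the cycle-based metric of Yan et al. scores a sink equilibrium by its worst cycle. This paper asks what payoffs sink equilibria deliver when agents are patient and remember past play. For nondegenerate repeated games with two agents, we determine the limit set of cycle payoffs. For any number of agents, we give a closed formula for the limit of the maximum cycle-based metric. The best sink equilibrium closes at least half of the welfare gap between the best individually rational payoff and the unconstrained optimum, and exactly half for two agents. Whenever this gap is positive, the metric therefore ranks a cycling sink equilibrium above every pure Nash equilibrium. These results use deterministic policies with bounded recall, without a clock, communication or public randomization. They extend to irreducible stochastic games with a finite public memory.

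## I. Introduction

*Motivation and problem description:* Suppose that learning agents take turns retraining against one another's frozen policies. The joint policy eventually enters a *sink equilibrium* [7], which is either a pure Nash equilibrium (PNE) or a set in which training cycles forever. Yan et al. [15] rank the sink equilibria of a stochastic game by the welfare of their worst cycle, and design perturbed dynamics to seek the best one. How good is that best sink equilibrium?

For Nash equilibria, the folk theorem answers the corresponding question. Patient agents can sustain the feasible payoffs that are *individually rational*, meaning that every agent gets at least its minmax value. Along a best response cycle, only the agent who has just retrained is sure to get that much. We ask what replaces the folk theorem, and how much welfare can be gained by never converging.

*Literature review:* Goemans et al. [7] introduced sink equilibria and showed that they can be much worse than Nash equilibria. Later work studies their complexity [5], their use in ranking policies [11], [15], and their relation to continuous dynamics [3]. Kleinberg et al. [8] exhibit a game in which cycling has far higher welfare than equilibrium play. Meylahn and Janssen [10] compute best response dynamics for symmetric $2\times2$ repeated games with recall one. We know of no earlier characterization of the payoffs of sink equilibria for patient agents.

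The discounted folk theorem is due to Fudenberg and Maskin [6], and Dutta [4] extended it to stochastic games. Versions with bounded recall are proved by Mailath and Olszewski [9] and by Barlo et al. [2]. Ashkenazi-Golan et al. [1] show that such equilibria locally attract reinforcement learners. All these results concern equilibria, so their payoffs are individually rational.

Our construction borrows mutual minmax penalties and agent-specific continuation payoffs from [6]. Signalling the phase of play through actions is the approach of [2], [9]. Our parity votes are a form of the modulo game of implementation theory [13]. The added difficulty is that the policies are not in equilibrium, and we must identify all best responses to them at all states. An unintended improvement at an unvisited state could create a bad cycle.

*Contributions:* For a set $I$ of agents, let $\phi_I$ be the largest feasible welfare when every agent in $I$ gets at least its pure minmax value. Number the agents so that $\phi_{\{1\}}\le\dots\le\phi_{\{n\}}$. Under a nondegeneracy assumption, we prove the following as the recall grows and the discount factor tends to one.

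1. For two agents, the limit payoffs of cycles form an explicit polygon. Each of its points is approached by a sink equilibrium with four joint policies.
2. For any number of agents, the maximum cycle-based metric tends to
$$\Lambda=\max_{2\le k\le n}\frac{\phi_{\{1,\dots,k-1\}}+\phi_{\{k\}}}{2}.\tag{1}$$
The maximum memory-based metric of every even length has the same limit.
3. Both characterizations extend to irreducible stochastic games whose state may be augmented by a finite public memory.

*Paper organization:* Section II gives the model. Section III derives restrictions that all sink equilibria obey, and Section IV constructs sink equilibria. Section V combines the two into the main theorems. Section VI treats stochastic games, and Section VII concludes.

*Notation:* We write $[k]=\{1,\dots,k\}$. Superscripts index agents, $e_j$ is the $j$-th unit vector, and $\|\cdot\|$ is the maximum norm.

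## II. Preliminaries

We use the model of [15], with a common discount factor and normalized payoffs.

### A. Stochastic Games and Meta Games

A stochastic game has agents $N=[n]$ with $n\ge2$, a finite state set $\mathcal X$, and finite action sets $\mathcal A^i$ with $|\mathcal A^i|\ge2$. With $\mathcal A=\prod_i\mathcal A^i$, it has transition probabilities $P(x'\mid x,a)$, rewards $R:\mathcal X\times\mathcal A\to[0,1]^n$, and a discount factor $\beta\in(0,1)$.

A *policy* of agent $i$ is a map $s^i:\mathcal X\to\mathcal A^i$. Let $V_s^i(x)$ be its expected discounted reward from $x$ under the joint policy $s$. In the *meta game*, agents choose policies and receive
$$J^i(s)=\frac{1-\beta}{|\mathcal X|}\sum_{x\in\mathcal X}V^i_s(x).$$
Agent $i$ is *content* at $s$ if $s^i$ is a best response to $s^{-i}$.

The *one-shot value* of $a^i$ at $x$ is $R^i(x,a)+\beta\sum_{x'}P(x'\mid x,a)V_s^i(x')$, where $a=(a^i,s^{-i}(x))$. Since every state has positive weight in $J^i$, dynamic programming [12, Ch. 6] gives the *one-shot test*. If no one-shot value at any $x$ exceeds $V_s^i(x)$, then the best responses to $s^{-i}$ are exactly the policies that choose, at every $x$, an action of one-shot value $V_s^i(x)$.

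### B. Sink Equilibria and Metrics

The *strict best response graph* has an edge from $s$ to $(\hat s^i,s^{-i})$ whenever $i$ is not content at $s$ and $\hat s^i$ is a best response to $s^{-i}$. We add a self-loop at each PNE. The payoff $J(\mathcal L)$ of a directed cycle $\mathcal L$ is the average of $J$ over its distinct nodes. Fix weights $w^i\ge0$ that sum to one, and define the *welfare* $W(s)=w\cdot J(s)$.

**Definition 1** (Sink equilibrium and metrics [7], [15]). A sink equilibrium is a strongly connected component $Q$ with no outgoing edge. Its cycle-based metric $M_c(Q)$ is the minimum of $w\cdot J(\mathcal L)$ over the directed cycles in $Q$. Its memory-based metric $M_m(Q)$ is the minimum average of $W$ over the walks with $m$ nodes in $Q$.

For even $m$,
$$M_2(Q)\le M_m(Q)\le M_c(Q).\tag{2}$$
For the first inequality, split a walk into pairs. For the second, average over all starting points on a worst cycle.

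### C. Repeated Games with Bounded Recall

Fix a stage game $g:\mathcal A\to[0,1]^n$. The *repeated game with recall $r$* is the stochastic game whose state is the list of the last $r$ action profiles and whose reward is $g(a)$. Sections III–V concern its meta game. Define
$$F=\operatorname{conv}g(\mathcal A),\qquad v^i=\min_{a^{-i}}\max_{a^i}g^i(a),$$
$$F_I=\{u\in F: u^i\ge v^i\text{ for all }i\in I\},\qquad \phi_I=\max_{u\in F_I}w\cdot u,$$
with $\phi_I=-\infty$ if $F_I$ is empty. Each $F_{\{i\}}$ is nonempty. We abbreviate $\phi_i=\phi_{\{i\}}$ and number the agents so that $\phi_1\le\dots\le\phi_n$. Taking $k=2$ in (1) shows that $\Lambda\ge\phi_1$.

**Assumption 2** (Nondegeneracy). The set $F$ has nonempty interior. For each proper subset $I\subset N$ with $F_I\ne\emptyset$, some $u\in F$ has $u^i>v^i$ for all $i\in I$.

The usual folk theorem hypotheses, full dimension and a strictly individually rational feasible payoff, imply Assumption 2.

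## III. Restrictions on Sink Equilibria

The results of this section hold for every $r$ and $\beta$, and do not need Assumption 2.

**Lemma 3** (Content agents). If all agents in $I$ are content at $s$, then $J(s)\in F_I$, and hence $W(s)\le\phi_I$.

*Proof.* The vector $J(s)$ is an average of stage rewards, so it lies in $F$. The policy that plays a myopic best reply to $s^{-i}(x)$ at each $x$ earns at least $v^i$ in every period. ∎

For $n=2$, define the polygon
$$U=\Big\{\frac{y+z}{2}:\ y\in F_{\{1\}},\ z\in F_{\{2\}},\ y^1\ge z^1,\ z^2\ge y^2\Big\}.\tag{3}$$

**Proposition 4** (Restrictions on cycles).

(i) Every sink equilibrium $Q$ satisfies $M_c(Q)\le\Lambda$.

(ii) If $n=2$, every directed cycle $\mathcal L$ satisfies $J(\mathcal L)\in U$.

*Proof.* Regarding (i), a PNE has welfare at most $\phi_1\le\Lambda$. If $Q$ is not a PNE, let $k(s)$ be the smallest agent who is not content at $s\in Q$. At each $s$, select one outgoing edge of that agent. The selected edges contain a directed cycle.

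Let $s'$ follow $s$ on this cycle. If $k=k(s)\ge2$, then Lemma 3 gives
$$W(s)\le\phi_{[k-1]}\le\phi_1\le\Lambda,\qquad W(s)+W(s')\le\phi_{[k-1]}+\phi_k\le2\Lambda.$$
No agent moves twice in a row, so $k(s')=1$ implies $k(s)\ge2$. Pair each node $s'$ having $k(s')=1$ with its predecessor. These pairs are disjoint and have average welfare at most $\Lambda$. Every unpaired node also has welfare at most $\Lambda$.

Regarding (ii), for a PNE $s$ take $y=z=J(s)$. On any other cycle the two agents alternate. Let $y$ be the average of $J$ over the nodes entered by a move of agent 1, and let $z$ be its average over the other nodes. Lemma 3 gives $y\in F_{\{1\}}$ and $z\in F_{\{2\}}$. Summing each agent's improvements gives $y^1>z^1$ and $z^2>y^2$. ∎

## IV. Construction of Sink Equilibria

In this section, we build sets of policies in which the agent who retrains obtains its favorite item from a given list of payoff vectors.

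### A. Menus and Ballots

**Definition 5** (Menu). A menu is a list of *items* $u_1,\dots,u_p$ in the interior of $F$, with $p\ge2$, such that for each $i$ the numbers $u^i_1,\dots,u^i_p$ are distinct and the largest exceeds $v^i$. The index of the largest is denoted by $f(i)$.

**Definition 6** (Implementation). A meta game implements a menu within $\varepsilon$ if some nonempty set $\mathcal S_0$ of joint policies has no outgoing edge and satisfies:

(a) if $i$ is content at $s\in\mathcal S_0$, then $\|J(s)-u_{f(i)}\|\le\varepsilon$;

(b) if $f(i)=f(k)=1$ and $i$ is content at $s\in\mathcal S_0$, then so is $k$;

(c) if $n=p=2$ and $f(1)\ne f(2)$, then $\mathcal S_0$ contains a sink equilibrium that is a single cycle with four nodes.

Name two actions of each agent $0$ and $1$, and let $\mathbf 0$ and $\mathbf 1$ be the two *unanimous* profiles. We will label actions as *permitted* or *forbidden*, which does not alter the game. A profile is *prescribed* if its components are the only permitted actions.

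A *ballot* has steps $t=1,\dots,p-1$, one per period. All agents vote at step 1. At later steps, only the agents with $f(i)\ne1$ vote. Voters are permitted $0$ and $1$, and the others only $0$. If the number of ones at step $t$ is even, item $t$ is adopted and the ballot ends. If this never happens, item $p$ is adopted.

Given the other votes, the vote of $i$ at step $t$ is *sincere* if it causes adoption exactly when $u_t^i>u_{t'}^i$ for all $t'>t$. Exactly one of its two votes is sincere.

*Ballot property.* If all votes of $i$ are sincere, a ballot started at step 1 adopts item $f(i)$. At any step where $i$ votes, changing that one vote leads to an item that is strictly worse for $i$.

Indeed, an agent with $f(i)=1$ ends the ballot at step 1 with its favorite item. Any other agent controls every step, so from step $t$ it obtains its favorite among $u_t,\dots,u_p$.

### B. Rounds

Fix a menu and $\varepsilon>0$. Choose $\eta\in(0,\varepsilon/2)$ such that, for all $i,j\in N$ and $t\ne t'$,
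$$u_t-\eta e_j\in F,\qquad |u_t^i-u_{t'}^i|\ge3\eta,\qquad u^i_{f(i)}\ge v^i+3\eta.\tag{4}$$
For $n\ge3$ there is one *regime* for each $j\in N$. For $n=2$ there is a single regime $j=0$, and we put $e_0=0$. Choose integers $K\ge\max\{p,8/\eta\}$ and $q\ge\log_2(2n)$. Set $H=K+q+1$ and $h=1+H+q$.

A *round* in regime $j$ lasts $B$ periods and opens with a ballot. After item $t$ is adopted, the round prescribes a fixed sequence of profiles depending on $(t,j)$, with $\mathbf 0$ in every $K$-th period of the round. These periods change the mean reward by at most $1/K\le\eta/8$. Since $u_t-\eta e_j\in F$, we can choose a large $B$ and the sequences so that
$$\|\text{mean reward vector}-(u_t-\eta e_j)\|\le\eta/4\tag{5}$$
over the round, alone or together with up to $h$ arbitrary further periods. Finally, choose a multiple $T$ of $K$ with
$$(T-B)\eta>B+3h+1.\tag{6}$$

The agents have no clock, so they mark time by strings of profiles called *headers*. We define the permitted actions after every left-infinite history, and then observe that bounded recall suffices.

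### C. Permitted Actions for Two Agents

Name the actions so that action $0$ of each agent minmaxes the other. Thus $\max_{a^i}g^i(a^i,0)=v^i$. A header is the string $\mathbf 0\mathbf 1^H$.

The *script* after a header is a round played with permitted actions, followed by a prescribed header. A history is *on script* if it contains a header and what follows the last one is a proper initial segment of the script. The script then determines the permitted actions.

Otherwise, let $\omega=\mathbf 0^T\mathbf 1^H$. The *match* $\ell$ is the length of the longest suffix of the history that is a prefix of $\omega$. It is less than $T+H$, since the history does not end with a header. The profile $\omega_{\ell+1}$ is prescribed.

Up to and including a first forbidden action, runs of $\mathbf 1$ within a round have length at most $K<H$. Hence no header is completed before the script calls for it. Off script, the prescribed profiles complete a header exactly at the end of $\omega$.

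### D. Permitted Actions for Three or More Agents

A profile *reads* $1$ if at least $n-1$ agents play $1$, and reads $0$ otherwise. Agent $i$ *stands out* in a profile that differs from $\mathbf 0$ or from $\mathbf 1$ in exactly coordinate $i$. Since $n\ge3$, at most one agent stands out, and a unilateral deviation from a unanimous profile does not change the reading.

Fix a surjection from $\{0,1\}^q$ onto $N\times\{0,1\}$. Choose a preimage $c(j,d)$ of each pair, and put $\omega(j,d)=0\,1^H c(j,d)$.

A header is a string of $h$ profiles that reads $0\,1^Hc$ for some *code* $c\in\{0,1\}^q$. Suppose that $c$ maps to $(j_0,d_0)$. The header's *verdict* is the pair $(j,d)$ in which $j$ is the last agent to stand out in the header, or $j_0$ if nobody does, and $d$ is $d_0$ plus the number of its profiles in which someone stands out.

The script after a header with verdict $(j,d)$ has two stages.

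1. *Body.* If $d=0$, the body is a round in regime $j$. If $d\ge1$, it is a *penalty* of $dT$ periods for agent $j$. In a penalty, the other agents must play $0$ in every $K$-th period and a fixed minmax profile against $j$ in the remaining periods. Agent $j$ is permitted every myopic best reply. An *offender* is an agent, not under penalty, who takes a forbidden action in the body. The body ends immediately after any period with an offender.
2. *Next header.* The unanimous profiles reading $\omega(k,1)$ are prescribed if $k$ is the smallest offender. Those reading $\omega(j,0)$ are prescribed if there was no offender.

A history is on script if it contains a header and what follows the last one is a proper initial segment of a body followed by $h$ profiles with the prescribed readings. Otherwise, take the longest suffix of its readings that is a prefix of $\omega(1,0)$, and prescribe the unanimous profile for the next letter. We need two facts.

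(H1) On script, if the readings in stage 2 are as prescribed, the next header completed is that of stage 2.

To see this, note that the block $1^H$ of a later header lies after the block $1^H$ of the last header. Every $K$-th period of the body either reads $0$ or ends the body. Thus runs of ones within the old code and the body have length at most $q+K<H$. Moreover, stage 2 begins with $0$.

(H2) Off script, the prescribed profiles complete some header within $h$ periods.

This holds because, until a header is completed, each period lengthens the matched prefix of $\omega(1,0)$.

### E. Best Responses

In both cases, the permitted actions depend only on the last $r_0=2h+(h+1)T$ profiles. The same is true of the regime and step of a ballot in progress. Let $r\ge r_0$.

Call a policy *obedient* if it takes a permitted action at every state and its votes depend only on the regime and the step. Against obedient opponents, the sincere votes also depend only on the regime and the step.

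**Lemma 7** (Best responses to obedient policies). There is $\beta_0<1$ with the following property. For all $r\ge r_0$, all $\beta\ge\beta_0$ and all obedient $s^{-i}$, the best responses of $i$ are exactly the obedient policies whose votes are all sincere.

*Proof.* Let $s^i$ be such a policy. We apply the one-shot test.

From any state, play under $s$ reaches the start of a round in bounded time, say in regime $j$. It then repeats that round and the following header forever. Call this *tail $j$*, and let $\rho_j$ be the mean reward of $i$ along it. The ballot property, (4) and (5) give
$$\rho_j\ge v^i+\tfrac74\eta\ \text{ for all }j,\qquad \rho_i<\rho_j\ \text{ for }j\ne i\text{ when }n\ge3.\tag{7}$$

Each one-shot comparison involves two reward streams, each consisting of a bounded prefix and a tail. These pairs of streams belong to a finite set that does not depend on $r$. It therefore suffices to decide each comparison as $\beta\uparrow1$.

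If the tails have different means, the larger mean wins. If the tails coincide and have mean $\rho$, the difference in value tends to the difference in *surplus*, the sum of $g^i(a)-\rho$ over the prefix. Each period contributes a surplus in $[-1,1]$.

An insincere vote changes only the current round. By the ballot property, (4) and (5), it lowers the surplus by at least $B(3\eta-\eta/2)>0$. It remains to consider forbidden actions, and the choice among permitted actions during a penalty.

*Case $n=2$.* Let $D(\ell)$ be the surplus of $\omega_{\ell+1}\cdots\omega_{T+H}$. By (7), a period in which the opponent plays $0$ contributes at most $-\eta$.

Off script with match $\ell$, obedience has surplus $D(\ell)$. A deviation produces a profile that is neither $\mathbf 0$ nor $\mathbf 1$, so it resets the match to zero. If $\ell<T$, the deviating period has negative surplus and $D(0)\le D(\ell)$. If $\ell\ge T$, then $D(\ell)-D(0)\ge T\eta-H>1$. In both cases the deviation is strictly worse.

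On script, obedience has surplus at least $-(B+h)$. A forbidden action leads off script with match at most $B$. Indeed, after a deviation in the header the match is zero. After a deviation in the round, a longer match would contain the final profile of the previous header, and so would end with more than $H$ copies of $\mathbf 1$. The deviation therefore has surplus at most $1+H-(T-B)\eta$, which is strictly worse by (6).

*Case $n\ge3$.* There are three kinds of state.

First, suppose that $i$ is under penalty. By (H1), its action affects only its current reward. Exactly the permitted actions are then optimal.

Second, consider any other period of a body that follows a verdict $(j,d)$. Obedience leads to tail $j$. A forbidden action leads to a header, a penalty of $T$ periods, another header and tail $i$. If $j\ne i$, this is strictly worse by (7). If $j=i$, the body is a round, and obedience has surplus at least $-(B+h)$. The mean reward of $i$ in its penalty is at most $v^i+1/K\le\rho_i-\eta$. The deviation thus has surplus at most $1+2h-T\eta$, which is strictly worse by (6).

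Third, suppose that the state is in stage 2 or off script. A deviation changes no reading, so the next header is completed at the same time and with the same code. By (H1) and (H2), that header contains the deviating period. If obedience gives the verdict $(j,d)$, the deviation gives $(i,d+1)$. For $j\ne i$, this is strictly worse by (7). For $j=i$, it adds $T$ penalty periods and at most one header. The surplus then changes by at most $1+h-T\eta<0$. ∎

**Proposition 8** (Implementation with bounded recall). For every menu and $\varepsilon>0$, there are $r_0$ and $\beta_0<1$ such that the meta game implements the menu within $\varepsilon$ for all $r\ge r_0$ and $\beta\ge\beta_0$.

*Proof.* Let $\mathcal S_0$ be the set of obedient joint policies. By Lemma 7, it has no outgoing edge.

Regarding (a), a content agent $i$ votes sincerely. By (5), every tail then has a mean reward vector within $5\eta/4<\varepsilon$ of $u_{f(i)}$. Prefixes and periods have bounded length, so (a) holds after increasing $\beta_0$, uniformly in $r$.

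Regarding (b), an agent with $f(i)=1$ is content exactly when the number of ones at step 1 is even in every regime. This condition does not depend on the agent.

Regarding (c), each agent has two obedient policies, one for each vote. One agent's unique best response matches the other's vote, and the other's unique best response mismatches it. The four joint policies form a single cycle. ∎

## V. Payoffs of Sink Equilibria

We now show that both restrictions in Proposition 4 are tight.

### A. Two Agents

**Theorem 9** (Two-agent folk theorem). Let $n=2$ and let Assumption 2 hold. Every directed cycle has its payoff in $U$. Conversely, for every $\varepsilon>0$ there are $r_0$ and $\beta_0<1$ such that, for all $r\ge r_0$ and $\beta\ge\beta_0$, every $u\in U$ is within $\varepsilon$ of the payoff of a sink equilibrium that is a single cycle with four nodes.

*Proof.* The first claim is Proposition 4(ii). For the converse, let $\bar y,\bar z\in F$ maximize the first and the second coordinate, respectively. Assumption 2 gives $\bar y^1>v^1$ and $\bar z^2>v^2$. Take an interior point $\bar u$ of $F$. For small $\alpha>0$, the points
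$$\hat y=(1-\alpha)\bar y+\alpha(\bar u+\alpha e_1),\qquad \hat z=(1-\alpha)\bar z+\alpha(\bar u+\alpha e_2)$$
are interior and satisfy $\hat y^1>\max\{v^1,\hat z^1\}$ and $\hat z^2>\max\{v^2,\hat y^2\}$.

Write $u=(y+z)/2$ as in (3). Moving $(y,z)$ slightly toward $(\hat y,\hat z)$ gives a menu $(u_1,u_2)$ with $f(1)=1$, $f(2)=2$ and midpoint within $\varepsilon/3$ of $u$. Implement it within $\varepsilon/3$. The agents alternate on the cycle given by (c), so by (a) its payoff is within $2\varepsilon/3$ of $u$. Applying this to a finite $\varepsilon/3$-net of $U$ makes $r_0$ and $\beta_0$ uniform. ∎

### B. The Maximum Metrics

**Theorem 10** (Maximum metrics). Let $n\ge2$ and let Assumption 2 hold. For every $\varepsilon>0$ there are $r_0$ and $\beta_0<1$ such that, for all $r\ge r_0$, all $\beta\ge\beta_0$ and all even $m$,
$$\Lambda-\varepsilon\le\max_Q M_m(Q)\le\max_Q M_c(Q)\le\Lambda,$$
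where $Q$ ranges over the sink equilibria.

*Proof.* By (2) and Proposition 4(i), it suffices to find $Q$ with $M_2(Q)\ge\Lambda-\varepsilon$. Let $k$ attain the maximum in (1). Then $F_{[k-1]}$ is nonempty.

For a proper subset $I\subset N$ with $F_I\neq\emptyset$, consider the open set
$$O_I=\{u\in\operatorname{int}F:\ u^i>v^i\text{ for all }i\in I,\ \ w\cdot u>\phi_I-\varepsilon/2\}.$$
It is nonempty. Indeed, Assumption 2 gives an interior point with $u^i>v^i$ on $I$, and we can move a maximizer for $\phi_I$ slightly toward it.

Choose $u_1\in O_{[k-1]}$, and one further item from each of $O_{\{k\}},\dots,O_{\{n\}}$. By openness, each agent's coordinates can be made distinct. Every agent has an item above its minmax value, so this is a menu. It satisfies
$$w\cdot u_1>\phi_{[k-1]}-\varepsilon/2,\qquad w\cdot u_t>\phi_k-\varepsilon/2\quad(t\ge2).\tag{8}$$
Implement it within $\varepsilon/2$. Since $\mathcal S_0$ has no outgoing edge, it contains a sink equilibrium $Q$.

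Every $s\in Q$ has an incoming edge, and hence a content agent. Since $\phi_{[k-1]}\le\phi_1\le\phi_k$, property (a) and (8) give $W(s)>\phi_{[k-1]}-\varepsilon$.

Call $s$ *high* if $W(s)>\phi_k-\varepsilon$. By (a) and (8), $s$ is high whenever some content agent has $f(i)\ne1$.

Suppose that $s\in Q$ is not high. Then every content agent has $f(i)=1$, and (a) gives
$$w\cdot u_1\le\phi_k-\varepsilon/2<w\cdot u_2.$$
As $w\ge0$, some agent prefers $u_2$ to $u_1$. This agent is not content, so $s$ is not a PNE. By (b), all agents with $f(i)=1$ are content. Every edge out of $s$ therefore belongs to an agent with $f(i)\ne1$, and ends at a high node.

Thus at least one of any two consecutive nodes is high. It follows that $M_2(Q)\ge\frac12(\phi_{[k-1]}+\phi_k)-\varepsilon=\Lambda-\varepsilon$. ∎

### C. Comparison with Equilibria

The unconstrained optimum of the welfare is $\phi_\emptyset$. By Lemma 3, no PNE has welfare above $\phi_N$.

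**Corollary 11** (Cycles close half of the gap). Let Assumption 2 hold and let $F_N\ne\emptyset$. Then
$$\Lambda\ge\frac{\phi_N+\phi_\emptyset}{2},$$
with equality if $n=2$. If $\phi_N<\phi_\emptyset$, then for all large $r$ and all $\beta$ close to one, no PNE maximizes $M_c$, or $M_m$ for any even $m$.

*Proof.* Fix $u\in F_N$. If $y\in F$ and $w\cdot y\ge\phi_N$, then $y^i\ge u^i\ge v^i$ for some $i$, so $y\in F_{\{i\}}$. Applying this to an unconstrained maximizer gives $\phi_n=\phi_\emptyset$. The inequality follows by taking $k=n$ in (1), since $\phi_{[n-1]}\ge\phi_N$.

For $n=2$, join maximizers for $\phi_1$ and $\phi_2$ by a segment. Its points have welfare at least $\phi_1\ge\phi_N$, so it is covered by the closed sets $F_{\{1\}}$ and $F_{\{2\}}$. It meets both, and being connected it meets their intersection $F_N$. Hence $\phi_1=\phi_N$, which gives equality.

The last claim follows from Theorem 10, because $\Lambda>\phi_N$. ∎

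For example, let agent $n$ be an employer and let $w=e_n$. Each worker $i<n$ chooses an effort $a^i\in\{0,1\}$, and the employer chooses wages $\pi_i\in\{0,3/2\}$. Before a common rescaling to $[0,1]$, the rewards are
$$g^i=\pi_i-a^i,\qquad g^n=\frac1{n-1}\sum_{i<n}(2a^i-\pi_i).$$
All minmax values are zero, and Assumption 2 holds. We have $\phi_n=2$, and $\phi_I=2-|I|/(n-1)$ for every set $I$ of workers.

A worker secures zero by never working. Hence every coarse correlated equilibrium of the meta game has welfare at most $1$. In contrast, $\Lambda=2-1/(n-1)$ for $n\ge3$, which approaches the unconstrained optimum as $n$ grows. For $n=2$ the game is a prisoner's dilemma and $\Lambda=3/2$. The corresponding point of $U$ gives the worker $-1/2$, below its minmax value, although every retraining returns an exactly optimal policy.

## VI. Extension to Stochastic Games

In this section, the stage game is replaced by a stochastic game $G$.

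**Assumption 12** (Irreducibility). Every joint policy $\sigma$ of $G$ induces an irreducible Markov chain on $\mathcal X$.

Let $\gamma(\sigma)$ be the long-run average reward vector, and redefine
$$F=\operatorname{conv}\{\gamma(\sigma)\},\qquad v^i=\min_{\sigma^{-i}}\max_{\sigma^i}\gamma^i(\sigma).$$
The quantities $\phi_I$, $\Lambda$ and $U$, menus, and Assumption 2 now refer to these $F$ and $v$.

A *public memory* is a variable with values in a finite set $\mathcal Z$. It is updated, possibly at random, from its current value, the state and the action profile. It affects neither the rewards nor the transitions of $G$. We consider the meta game of the extended game with states $\mathcal X\times\mathcal Z$.

We use two standard facts [12, Ch. 8]. First, a finite Markov reward chain with one recurrent class has discounted value $\rho/(1-\beta)+b+o(1)$ as $\beta\uparrow1$. Here $\rho$ is the average reward, and the *bias* $b$ solves the Poisson equation $\rho+b=R+Pb$.

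Second, let $\mu_j^{-j}$ attain the minimum that defines $v^j$. Then some function $\psi_j$ satisfies the optimality equation
$$v^j+\psi_j(x)=\max_{a^j}\Big[R^j(x,a)+\sum_{x'}P(x'\mid x,a)\psi_j(x')\Big],\qquad a=(a^j,\mu_j^{-j}(x)).\tag{9}$$
Let $\mu_j^j(x)$ attain this maximum. This defines a joint policy $\mu_j$.

**Lemma 13** (Implementation with a public memory). Let Assumption 12 hold. For every menu and $\varepsilon>0$, there is a public memory whose meta game implements the menu within $\varepsilon$ for all $\beta$ close to one.

*Proof.* Choose $\eta\in(0,\varepsilon/2)$ as in (4), and let $\theta>0$ be small. The memory records a regime $j\in N$, also when $n=2$, and one of the following phases.

- *Ballot step $t$.* The ballot runs as in Section IV-A. When it adopts an item $u$, the memory moves to phase $\sigma$, drawn from a fixed lottery with $\mathbb E\,\gamma(\sigma)=u-\eta e_j$.
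- *Phase $\sigma$.* The profile $\sigma(x)$ is prescribed. The memory moves to ballot step 1 with probability $\theta$, and otherwise stays.
- *Penalty.* The profile $\mu_j(x)$ is prescribed. The memory moves to ballot step 1 with probability $\theta^2$, and otherwise stays.

A forbidden action overrides these rules. It sends the memory to the penalty phase of regime $k$, where $k$ is the smallest agent taking one.

Let $\mathcal S_0$ consist of the joint policies that take only permitted actions. Fix $s\in\mathcal S_0$ in which all votes of $i$ are sincere. There are finitely many such $s$, so the following estimates as $\theta\to0$ are uniform.

Call the time between successive visits to ballot step 1 a round. By the ballot property and the Poisson equation for each $\sigma$, a round in regime $j$ has expected length $1/\theta+O(1)$ and expected reward $(u_{f(i)}-\eta e_j)/\theta+O(1)$, from any starting state.

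The law of an irreducible chain at an independent geometric time tends to its stationary law as the mean time grows. Hence the transition matrix $\Pi$ on $\mathcal X$ between round starts has entries bounded away from zero. Under $s$, each regime $j$ is therefore closed, has one recurrent class, and has average reward
$$u_{f(i)}-\eta e_j+O(\theta).\tag{10}$$
Let $\rho_j$ be its $i$-th coordinate. For small $\theta$, we have $v^i+\eta<\rho_i<\rho_j$ for all $j\ne i$. Thus a forbidden action of $i$ in a regime $j\ne i$ is strictly worse as $\beta\uparrow1$.

Every other deviation stays in the current regime $j$. Its one-shot gain tends to
$$R^i(x,a)-\rho_j+\mathbb E\,b(\text{next state})-b(\text{current state}),\tag{11}$$
where $b$ is the bias of $i$ in that regime. At round starts $b=\Pi b+O(1)$, so the lower bound on the entries of $\Pi$ makes the oscillation of $b$ there $O(1)$. Adding a constant, we may assume that $b=O(1)$ at round starts. The Poisson equations then give
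$$b(x,j,\sigma)=\frac{\gamma^i(\sigma)-\rho_j}{\theta}+O(1),\qquad b(x,i,\text{penalty})=\kappa+\psi_i(x)+o(1),$$
where $\kappa=(v^i-\rho_i)/\theta^2+O(1)$ does not depend on $x$. The second formula uses that the law of the state at the end of the penalty forgets $x$ as $\theta\to0$.

We can now bound (11) in each case.

- For an insincere vote, it is at most $-3\eta/\theta+O(1)$.
- For a forbidden action in regime $i$ outside the penalty, it is at most $-\eta/\theta^2+O(1/\theta)$.
- For a forbidden action in the penalty of regime $i$, it is at most $v^i-\rho_i+o(1)$, by (9).

Fix $\theta$ so small that all three bounds are negative and (10) is within distance less than $\varepsilon$ of $u_{f(i)}$. For $\beta$ close to one, $s^i$ is then the unique best response to $s^{-i}$. Hence $\mathcal S_0$ has no outgoing edge, and (a) follows from (10). Property (b) holds because an agent with $f(i)=1$ is content exactly when the number of ones is even at every state of ballot step 1. For (c), take the four joint policies in which each agent's vote is constant. ∎

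**Theorem 14** (Irreducible stochastic games). Let Assumptions 2 and 12 hold, and let $\varepsilon>0$.

(i) There is $\beta_0<1$ such that, for all $\beta\ge\beta_0$ and all public memories, every sink equilibrium has $M_c(Q)\le\Lambda+\varepsilon$. If $n=2$, every directed cycle also has its payoff within $\varepsilon$ of $U$.

(ii) For some public memory and all $\beta$ close to one, some sink equilibrium has $M_c(Q)\ge M_2(Q)\ge\Lambda-\varepsilon$.

(iii) Let $n=2$ and $u\in U$. For some public memory and all $\beta$ close to one, some sink equilibrium is a single cycle with four nodes and payoff within $\varepsilon$ of $u$.

*Proof.* Regarding (i), we prove an approximate form of Lemma 3 with constants that depend only on $G$. For every joint policy $\sigma$ of $G$, we have $(1-\beta)V_\sigma(x)=\gamma(\sigma)+O(1-\beta)$.

For any $\lambda\in\mathbb R^n$, the discounted decision process with joint actions and reward $\lambda\cdot R$ has a stationary deterministic policy that is optimal among all randomized history-dependent policies [12, Ch. 6]. Hence, with any memory,
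$$\lambda\cdot J(s)\le\max_{u\in F}\lambda\cdot u+O(1-\beta)\sum_i|\lambda^i|.$$
By separation, $J(s)$ is within $O(1-\beta)$ of $F$.

Next, consider the zero-sum game on $\mathcal X$ with reward $R^i$, in which the other agents choose $a^{-i}$ in each period and $i$ then replies. It has perfect information, so both sides have optimal pure stationary strategies [14]. The minimizer's strategy is some $\sigma^{-i}$, so the normalized value is at least $v^i-O(1-\beta)$. Against any $s^{-i}$, the maximizer's strategy defines a policy of the extended game, because $a^{-i}$ is a function of the extended state. A content agent therefore has $J^i(s)\ge v^i-O(1-\beta)$.

By compactness, for $\beta$ close to one, if all agents in $I$ are content at $s$ then $F_I\ne\emptyset$ and $W(s)\le\phi_I+\varepsilon$. The proof of Proposition 4(i) now gives $M_c(Q)\le\Lambda+\varepsilon$. For $n=2$, the pair $(y,z)$ in the proof of Proposition 4(ii) satisfies the constraints of (3) up to $O(1-\beta)$. Compactness again gives the claim.

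Regarding (ii) and (iii), implement the menus from the proofs of Theorems 10 and 9 by Lemma 13. Those proofs use only the properties in Definition 6. ∎

## VII. Conclusion

We determined the limit payoffs of best response cycles for two patient agents, and the limit of the maximum cycle-based metric for any number of agents. An equilibrium must meet all individual rationality constraints at once, whereas a sink equilibrium can meet them in turn. Formula (1) gives the exact value of this freedom.

These are statements about which sink equilibria exist, and they do not bound the time that training needs to find them. For three or more agents, the full set of cycle payoffs and the minimum of the metric remain open. So do the memory-based metric of odd length, and whether bounded recall can replace the public memory in stochastic games.

## References

[1] G. Ashkenazi-Golan, D. Mergoni Cecchelli, E. Plumb, and C. Possnig. The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725.

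[2] M. Barlo, G. Carmona, and H. Sabourian. Bounded memory folk theorem. *Journal of Economic Theory*, 163:728–774, 2016.

[3] O. Biggar and C. Papadimitriou. Sink equilibria and the attractors of learning in games. arXiv:2502.07975.

[4] P. K. Dutta. A folk theorem for stochastic games. *Journal of Economic Theory*, 66:1–32, 1995.

[5] A. Fabrikant and C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In *ACM-SIAM Symposium on Discrete Algorithms*, 2008.

[6] D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica*, 54:533–554, 1986.

[7] M. Goemans, V. Mirrokni, and A. Vetta. Sink equilibria and convergence. In *IEEE Symposium on Foundations of Computer Science*, 2005.

[8] R. Kleinberg, K. Ligett, G. Piliouras, and É. Tardos. Beyond the Nash equilibrium barrier. In *Innovations in Computer Science*, 2011.

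[9] G. J. Mailath and W. Olszewski. Folk theorems with bounded recall under (almost) perfect monitoring. *Games and Economic Behavior*, 71:174–192, 2011.

[10] J. M. Meylahn and L. Janssen. Limiting dynamics for Q-learning with memory one in symmetric two-player, two-action games. *Complexity*, 2022.

[11] S. Omidshafiei et al. α-Rank: Multi-agent evaluation by evolution. *Scientific Reports*, 9:9937, 2019.

[12] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[13] T. Saijo. Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation. *Econometrica*, 56:693–700, 1988.

[14] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

[15] R. Yan, X. Duan, Z. Shi, Y. Zhong, J. R. Marden, and F. Bullo. Policy evaluation and seeking for multi-agent reinforcement learning via best response. arXiv:2006.09585, 2020.
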